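\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,enumitem,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\tbeta}{\tilde{\beta}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{The resolution limit of approximate Laplace approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The approximate Laplace approximation (ALA) scores all submodels of a generalized linear model from one set of least-squares statistics. Unless the covariates satisfy a linearity condition, it may converge to the wrong model. We ask whether the fault lies with the expansion or with the statistics. A quadratic expansion that targets the true model for every design exists if and only if the response distribution dominates Lebesgue measure on some interval. For counts we find the limits of all procedures based on least-squares statistics, however the response is transformed or weighted. For binomial responses with $m$ trials, the smallest standardized effect whose sign can be recovered equals the error of the best type $(m,m)$ rational approximation to the logarithm. In logistic regression the original ALA attains this limit. For Poisson responses consistent selection is possible for general designs, but the smallest detectable effect is $\exp\{-(c+o(1))\log n/\log\log n\}$. We find the exact constant $c$, which is elementary for ordinary least squares and a ratio of elliptic integrals for weighted least squares.
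\end{abstract}

\maketitle

Least-squares statistics are attractive in Bayesian model selection because they take one pass over the data, can be added across data sets, and serve all models at once. \citet{rab} brought these advantages to generalized linear models by expanding the log-likelihood to second order at zero. The resulting approximate Laplace approximation (ALA) concentrates on the support of a linear projection, which need not be the true model even when the likelihood is well specified. Their Theorem~1 rules out spurious covariates whose conditional mean is linear in the active ones, a type of condition that goes back to \citet{brillinger} and \citet{liduan}.

Zero is only one possible expansion point. One could let the point depend on each response, transform or weight the responses, or abandon the Bayes factor formula and process the statistics in some other way. Would any of this find the right model for every design? We answer this question, with matching upper and lower bounds on the effects that such statistics can resolve.

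The idea is as follows. Let $\eta$ be the linear predictor, with $|\eta|\le B$. A least-squares fit that gives positive weight to the counts $0,\ldots,m$ projects a function $P(e^\eta)/Q(e^\eta)$ on the covariates, where $P$ and $Q$ are polynomials of degree at most $m$. We would like it to project $\eta$. The smallest possible discrepancy is
\begin{align}
r_m(B)=\min_{\deg P,\,\deg Q\le m}\ \max_{|\eta|\le B}\left|\eta-\frac{P(e^\eta)}{Q(e^\eta)}\right|.
\label{eq:rm}
\end{align}
The optimal $Q$ has positive coefficients, so it yields a valid weighted regression whose standardized bias is at most $r_m(B)$ under any design. Conversely, the points where the optimal error equioscillates yield two models that have the same covariate means and covariances at each of these counts, and opposite effects of size $r_m(B)$. For binomial data $m$ is fixed. For Poisson data $m$ can grow like the largest observed count, $\log n/\log\log n$.

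These limits concern methods that keep only least-squares statistics. A method that returns to the data with a pilot estimate escapes them, as does the one-step Laplace approximation of \citet{hou}. Our results therefore describe the cost of not returning, as in streaming problems or when data holders share summaries once.

The closest earlier work is that on polynomial approximate sufficient statistics by \citet{huggins}, see also \citet{limpoco}. The error bounds of \citet{huggins} vanish as the order $D$ of the stored moments grows, at a cost of order $p^D$ statistics for $p$ covariates. We show that second moments, kept separately for each count, already give consistency in Poisson regression. We also give lower bounds valid for every procedure, of which we know no earlier examples in this problem. Weighted regression of transformed counts is classical \citep{berkson}, but its usual justification requires large counts. The exact expansions for continuous responses are those of generalized score matching \citep{hyvarinen,yu,xu}, and our addition there is the converse. The pairing of a best approximation with a moment-matching lower bound is borrowed from functional estimation \citep{lepski,wuyang}, where the approximants are polynomials.

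Section~\ref{sec:lik} sets out the model and Section~\ref{sec:ala} the approximations. Section~\ref{sec:theory} states the theorems, Section~\ref{sec:results} evaluates the constants, and Section~\ref{sec:disc} discusses limitations. All proofs are in the supplementary material.

\section{Likelihood}\label{sec:lik}

Let $(y_i,z_i)$, $i=1,\ldots,n$, be independent copies of $(y,z)\sim F$. The first coordinate of $z\in\mathbb R^p$ equals $1$, and $Z$ is the $n\times p$ design matrix. Given $z$, the response has density
\[
\exp\{y\eta-b(\eta)\},\qquad \eta=z^T\beta^*,
\]
with respect to a known non-degenerate measure $\nu$. A model is a set $\gamma\subseteq\{1,\ldots,p\}$ containing $1$, and the true model is $\gamma^*=\{1\}\cup\{j:\beta^*_j\ne0\}$. Fix a known $B>0$ such that $b$ is finite on a neighborhood of $[-B,B]$. The law of $z$ is unknown, and we use the following conditions.
\begin{enumerate}[leftmargin=*,label=(C\arabic*)]
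\item $|z^T\beta^*|\le B$ almost surely.
\item $E(zz^T)$ is finite and positive-definite.
\item $E(v^Tz)^4\le(\log n)^3\{E(v^Tz)^2\}^2$ for all $v\in\mathbb R^p$.
\end{enumerate}
A range $[\eta_0-B,\eta_0+B]$ reduces to (C1) by absorbing $e^{\eta_0y}$ into $\nu$. Condition (C3) only serves to make statements uniform in $F$. It holds for large $n$ under any fixed $F$ with (C2) and finite fourth moments. For counts we write $\nu_k=\nu(\{k\})$. Logistic regression has $\nu_0=\nu_1=1$, and Poisson regression with mean $\kappa e^\eta$ has $\nu_k=\kappa^k/k!$, for a fixed $\kappa>0$.

\section{Approximate Laplace approximations}\label{sec:ala}

\subsection{Quadratic surrogates}

A \emph{surrogate} replaces the log-likelihood of one observation by $a(y)\eta-w(y)\eta^2/2$. We require that $w\ge0$ is not $\nu$-almost everywhere zero, and that $a(y)$ and $w(y)$ have finite expectations $A(\eta)$ and $W(\eta)$ for every $|\eta|\le B$. The ALA at zero takes $a(y)=y-b'(0)$ and $w(y)=b''(0)$.

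Write $w_i=w(y_i)$, $g=\sum_ia(y_i)z_i$ and $H=\sum_iw_iz_iz_i^T$. Under the Zellner-type prior $\beta_\gamma\sim N(0,nH_\gamma^{-1})$, the integrated surrogate likelihood is
\begin{align}
\tilde p(y\mid\gamma)\propto(n+1)^{-|\gamma|/2}\exp\left\{\frac{n}{2(n+1)}\,g_\gamma^TH_\gamma^{-1}g_\gamma\right\}.
\label{eq:ala}
\end{align}
The estimate $\tbeta=H^{-1}g$ converges to $\tbeta^*=E\{w(y)zz^T\}^{-1}E\{a(y)z\}$. For fixed $p$, if the summands of $g$ and $H$ have finite variances, then \eqref{eq:ala} asymptotically favors the model given by the support of $\tbeta^*$. Indeed, $g^TH^{-1}g-g_\gamma^TH_\gamma^{-1}g_\gamma$ is the minimum of $(\beta-\tbeta)^TH(\beta-\tbeta)$ over $\beta$ supported on $\gamma$. This is $O_p(1)$ if $\gamma$ contains that support, and of exact order $n$ otherwise.

For counts, every surrogate uses the data only through
\[
M=(M_k)_{k\ge0},\qquad M_k=\sum_{i:y_i=k}z_iz_i^T.
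\]
So do the expansion at the intercept-only fit and the curvature adjustment of \citet{rab}. Surrogates with constant $w$, which amount to ordinary least squares on a transformed response, use only
\[
M^0=\Big(Z^TZ,\ \big(\textstyle\sum_{i:y_i=k}z_i\big)_{k\ge0}\Big).
\]

\subsection{Rational surrogates for counts}\label{ssec:rational}

Let $\nu$ be supported on the non-negative integers, with $\nu_0,\ldots,\nu_m>0$. Given $P(\lambda)=\sum_{k=0}^mp_k\lambda^k$ and $Q(\lambda)=\sum_{k=0}^mq_k\lambda^k$ with all $q_k>0$, set
\begin{align}
w(k)=q_k/\nu_k,\qquad t(k)=p_k/q_k\qquad(k\le m),
\label{eq:wt}
\end{align}
$w(k)=t(k)=0$ for $k>m$, and $a=wt$. Then $A(\eta)=e^{-b(\eta)}P(e^\eta)$ and $W(\eta)=e^{-b(\eta)}Q(e^\eta)$. We also write $t$ and $\eta$ for the vectors with entries $t(y_i)$ and $z_i^T\beta^*$. On the observations with positive weight, let $\|f\|^2=\sum_iw_if_i^2/\sum_iw_i$, and let $\Pi_\gamma$ be the orthogonal projection in this norm on the columns $\gamma$ of $Z$. Then
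\[
g_\gamma^TH_\gamma^{-1}g_\gamma=\|\Pi_\gamma t\|^2\sum_iw_i.
\]

Our selection rule keeps these scores, but ignores gains that the bias of the surrogate could explain. Given a size bound $d$ and a tolerance $h$, call $\gamma$ \emph{adequate} if $|\gamma|\le d$ and
\[
\|\Pi_{\gamma\cup\gamma'}t\|^2-\|\Pi_\gamma t\|^2\le h^2\qquad\text{for all }|\gamma'|\le d.
\]
Let $\hat\gamma$ be the intersection of the adequate models, or $\{1\}$ if there are none. For $d=p$ and invertible $H$, this simply keeps the $j\ge2$ with $|\tbeta_j|\hat\sigma_j>h$, where $\hat\sigma_j=\min\{\|Zv\|:v_j=1\}$.

\section{Theory}\label{sec:theory}

We first ask when the target of \eqref{eq:ala} is always right. Call a surrogate \emph{faithful} if, for every $p$ and every $F$ satisfying (C1)--(C2), the vectors $\tbeta^*$ and $\beta^*$ have the same zeroes among the coordinates $j\ge2$.

\begin{thm}\label{thm:exact}
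A surrogate is faithful if and only if $A/W$ is a non-constant affine function on $[-B,B]$. A faithful surrogate exists if and only if Lebesgue measure on some non-empty open interval is absolutely continuous with respect to $\nu$.
\end{thm}

For example, in Gamma regression with known shape $\alpha$ and canonical link $\eta=-\alpha/E(y\mid z)$, the choice $w(y)=y$, $a(y)=-\alpha$ gives $A/W=\eta$. Regressing $1/y$ on $z$ with weights $y$ therefore targets the true model under any design. No count model has a faithful surrogate, and the remaining theorems measure how close one can get.

\subsection{Finite-dimensional problems}

Fix $p\ge3$. Let $\sigma_j^0=\min\{[E(v^Tz)^2]^{1/2}:v_j=1\}$ be the residual standard deviation of covariate $j$ given the others. The usual standardized effect is $\tau_j^0=|\beta_j^*|\sigma_j^0$. Weighting by the response changes the design, so for weighted methods we standardize within response values. Let $\sigma_{jk}$ be the same residual standard deviation conditional on $y=k$, and set
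\[
\tau_j=|\beta_j^*|\,\min\{\sigma_{jk}:\Pr(y=k)\ge1/n\}.
\]

\begin{defn}
A summary \emph{recovers signs at level} $\ell_n>0$ if some possibly randomized function of it gives the sign of $\beta_j^*$ for all $j\ge2$ whose effect is at least $\ell_n$. It \emph{selects at level} $\ell_n$ if some such function gives a subset of $\gamma^*$ that contains all these $j$. In both cases the probability of success must tend to $1$, uniformly over the $F$ satisfying (C1)--(C3).
\end{defn}

Theorem~\ref{thm:binom} says that for bounded counts the attainable level does not shrink with $n$. In particular, no rule based on $M$ is model selection consistent at every $F$. It also says that for signs in logistic regression the original ALA cannot be improved.

\begin{thm}\label{thm:binom}
Let $\nu$ have support $\{0,\ldots,m\}$, and measure effects by $\tau_j$.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
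\item $M$ recovers signs at every constant level $\ell>r_m(B)$, and at no constant level $\ell<r_m(B)$.
\item $M$ selects at every constant level $\ell>2r_m(B)$, and at no constant level $\ell<r_m(B)$.
\item In logistic regression (i)--(ii) also hold for the effects $\tau_j^0$. The positive statements are then attained with the scores and estimates of the ALA at zero.
\end{enumerate}
Each impossibility statement already holds for a pair of distributions that does not depend on $n$.
\end{thm}

For Poisson responses the level does shrink, faster than any power of $1/\log n$ but more slowly than any power of $1/n$. Let $L_n=\log n/\log\log n$, let $K(x)=\int_0^{\pi/2}(1-x^2\sin^2\varphi)^{-1/2}d\varphi$ be the complete elliptic integral, and define
\begin{align}
c_0(B)=\log\coth\frac B2,\qquad
c_1(B)=\frac{\pi K(\sqrt{1-x^2})}{2K(x)}\quad\text{with }x=\tanh^2\frac B4.
\label{eq:constants}
\end{align}

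\begin{thm}\label{thm:poisson}
Consider Poisson regression and the level $\ell_n=\exp(-cL_n)$, for a constant $c>0$.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item With effects $\tau_j^0$, the summary $M^0$ recovers signs and selects at level $\ell_n$ if $c<c_0(B)$. It does neither if $c>c_0(B)$.
\item With effects $\tau_j$, the summary $M$ recovers signs and selects at level $\ell_n$ if $c<c_1(B)$. It does neither if $c>c_1(B)$.
\end{enumerate}
Above the thresholds, each task contains two sequences of distributions that require different answers, and under which the total variation distance between the laws of the summary tends to $0$.
\end{thm}

By Part (i), one can keep the Gram matrix $Z^TZ$ of the original ALA, replace the response by a polynomial in $y$, and obtain $\Pr(\hat\gamma=\gamma^*)\to1$. This holds for every fixed $F$ with (C1)--(C2) and finite fourth moments, with no linearity condition. It does not contradict Theorem~\ref{thm:exact}, because the polynomial changes with $n$.

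\subsection{High-dimensional problems}

The guarantees for rational surrogates rest on a finite-sample bound. It allows $p\gg n$ and assumes nothing about the eigenvalues or leverages of $Z$. For the surrogate \eqref{eq:wt}, let $\varepsilon=\max_{|\eta|\le B}|\eta-P(e^\eta)/Q(e^\eta)|$. Let $T$ be the range of $t(k)$, and $w_{\min}$ and $w_{\max}$ the extremes of $w(k)$, over $k\le m$.

\begin{thm}\label{thm:highdim}
Let $Z$ be any fixed design with $\max_i|z_i^T\beta^*|\le B$. Suppose that $|\gamma^*|\le d$, and for $\alpha\in(0,1)$ take
\[
h=\varepsilon+\left[\frac{32T^2w_{\max}}{\sum_iw_i}\left\{2d\log\frac{2pw_{\max}}{w_{\min}}+\log\frac1\alpha\right\}\right]^{1/2}.
\]
Outside an event of probability at most $\alpha$, either all weights vanish or the following hold.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item $\hat\gamma\subseteq\gamma^*$, and $\hat\gamma$ contains every $j$ such that $\|\eta-\Pi_\gamma\eta\|>2h$ for all $\gamma\not\ni j$ with $|\gamma|\le d$.
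\item If $d=p$ and $H$ is invertible, then $|\tbeta_j-\beta_j^*|\hat\sigma_j\le h$ for all $j$.
\end{enumerate}
\end{thm}

Take $\alpha=1/n$. For bounded counts the best approximant gives $h=r_m(B)+O(\{d\log(pn)/n\}^{1/2})$. For Poisson responses with $d\log p=n^{o(1)}$ and any $c<c_1(B)$, the surrogate of Section~\ref{sec:proofpoisson} gives $h\le\exp(-cL_n)$ with probability tending to $1$.

\section{Results}\label{sec:results}

In logistic regression the best approximant is a multiple of $\tanh(\eta/2)$, by Lemma~\ref{lem:rational} below. Its error equioscillates at $\pm B$ and at two stationary points $\pm x$, which gives
\[
r_1(B)=\sinh x-x=B-(1+\cosh x)\tanh(B/2).
\]
In particular $r_1(B)\sim B^3/48$ as $B\to0$. Table~\ref{tab:constants} evaluates this formula and \eqref{eq:constants}. For instance, let the success probabilities lie between $0.12$ and $0.88$, so that $B=2$ is valid. Then the ALA eventually finds the sign of every standardized effect above $0.134$, and no use of the class means and covariances can guarantee more.

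For a rare outcome, with log-odds in $[\eta_0-B,\eta_0+B]$, the limit for the effects $\tau_j$ is unchanged. By \eqref{eq:wt} it is attained by weighting cases and controls in the ratio $e^{-\eta_0}:1$.

\begin{table}[h]
\begin{center}
\begin{tabular}{|c|c|cc|}\hline
 & Logistic & \multicolumn{2}{c|}{Poisson}\\
$B$ & $r_1(B)$ & $c_0(B)$ & $c_1(B)$\\ \hline
1 & 0.020 & 0.77 & 4.20\\
2 & 0.134 & 0.27 & 2.92\\
3 & 0.365 & 0.10 & 2.25\\ \hline
\end{tabular}
\end{center}
\caption{Constants in Theorems~\ref{thm:binom} and \ref{thm:poisson}}
\label{tab:constants}
\end{table}

\section{Discussion}\label{sec:disc}

Whether the ALA can be repaired within least squares depends on the response. If it has a positive density on some interval, a different expansion is enough. If it is binomial, the statistics lack the necessary information. If it is Poisson, they carry that information at a rate far slower than $n^{-1/2}$.

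Our results assume a well-specified model and a known bound on the linear predictor. For bounded counts we found the sign threshold exactly, but the selection threshold only within a factor of two. The two Poisson constants refer to different standardizations, and we have not found the constant for $M$ under the effects $\tau_j^0$. Finally, $L_n$ grows very slowly and we have not studied the Poisson rules numerically, so Theorem~\ref{thm:poisson} should be read as an asymptotic limit.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section*{Supplementary material}

Section~\ref{sec:proofexact} proves Theorem~\ref{thm:exact}, and Section~\ref{sec:auxrational} collects facts on rational approximation. Section~\ref{sec:proofhighdim} proves Theorem~\ref{thm:highdim}, which Sections~\ref{sec:aux}--\ref{sec:proofpoisson} use to prove Theorems~\ref{thm:binom} and \ref{thm:poisson}. In those three sections, implicit constants may depend on $B$, $B'$, $\nu$ and $p$.

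\section{Proof of Theorem \ref{thm:exact}}\label{sec:proofexact}

The function $W$ is positive on $[-B,B]$, and $A$ and $W$ are continuous there. With $R=A/W$, the vector $\tbeta^*$ is the unique minimizer of $E[W(\eta)\{R(\eta)-z^T\beta\}^2]$. If $R(\eta)=k_0+k_1\eta$, then $\tbeta_j^*=k_1\beta_j^*$ for $j\ge2$, so the surrogate is faithful exactly when $k_1\ne0$. If $R$ is not affine, choose three non-collinear points on its graph, let $z$ be uniform on the corresponding vectors $(1,\eta,R(\eta))$, and take $\beta^*=(0,1,0)$. Then (C1)--(C2) hold and $\tbeta^*=(0,0,1)$. This proves the first claim.

Suppose that $R(\eta)=k_0+k_1\eta$ with $k_1\ne0$. The finite signed measures $\mu_1=k_1^{-1}(a-k_0w)\nu$ and $\mu_2=w\nu$ satisfy
\[
\int e^{y\eta}\mu_1(dy)=\eta\int e^{y\eta}\mu_2(dy),\qquad|\eta|\le B.
\]
Both sides are analytic for $|\operatorname{Re}\eta|<B$, so the identity holds on the imaginary axis. By uniqueness of Fourier transforms, the distributional derivative of $\mu_2$ is $-\mu_1$. Hence $\mu_2$ has the right-continuous Lebesgue density $f(y)=\text{constant}-\mu_1((-\infty,y])$. Since $\mu_2\ne0$, this density is positive on an open interval $J$. A $\nu$-null subset of $J$ is $\mu_2$-null, and is therefore Lebesgue null.

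Conversely, let $\rho$ be the $\nu$-density of Lebesgue measure on $J$. Take a non-zero smooth $f\ge0$ with compact support in $J$, and set $w=f\rho$ and $a=-f'\rho$. Integration by parts gives $A(\eta)=\eta W(\eta)$. \qed

\section{Auxiliary results on rational approximation}\label{sec:auxrational}

We use three known results.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item A continuous function on a compact interval has a unique best uniform rational approximant of type $(m,m)$. If in lowest terms the larger of its two degrees is $m'$, the error attains its maximal modulus with alternating signs at $m+m'+2$ or more points \citep[Theorem 24.1]{trefethen}.
\item A non-zero function $\sum_{k=0}^{m'}(p_k-q_k\eta)e^{k\eta}$ has at most $2m'+1$ real zeroes \citep[Part V, Problem 75]{polya}.
\item Let $I\subset(1,\infty)$ be a compact interval, and let the complement of $I\cup[-1,1]$ in the Riemann sphere be conformally equivalent to $\{1<|\zeta|<\rho\}$. The $m$th root of the error of best uniform approximation of $\int_{-1}^1(x-u)^{-1}du$ on $I$ by rational functions of type $(m-1,m)$ tends to $\rho^{-2}$. This is a case of the theorem of \citet{gonchar} on Markov functions, see \citet[Theorem 6.2.2]{stahl} or \citet[Section 2.1]{beckermann}.
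\end{enumerate}

Write $[\lambda_0,\ldots,\lambda_N]f=\sum_if(\lambda_i)/\prod_{l\ne i}(\lambda_i-\lambda_l)$ for the divided difference, which annihilates polynomials of degree below $N$. For such a polynomial $f$ and distinct positive nodes,
\begin{align}
[\lambda_0,\ldots,\lambda_N](f\log)=(-1)^{N+1}\int_0^\infty\frac{f(-x)}{\prod_{i=0}^N(\lambda_i+x)}\,dx.
\label{eq:divdiff}
\end{align}
To see this, insert $\log\lambda=\int_0^\infty\{(1+x)^{-1}-(\lambda+x)^{-1}\}dx$. The function $\{f(\lambda)-f(-x)\}/(\lambda+x)$ is a polynomial in $\lambda$ of degree below $N$, and the divided difference of $(\lambda+x)^{-1}$ is $(-1)^N/\prod_i(\lambda_i+x)$.

\begin{lemma}\label{lem:rational}
For $m\ge1$, let $P/Q$ attain $r=r_m(B)$, in lowest terms and with $Q(1)=1$.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item $q_0,\ldots,q_m>0$ and $\max_k|p_k|\le e^{O(m)}$.
\item There is a finitely supported law $\mu$ for $(X,S)\in[-B,B]\times\{-1,1\}$ such that $E_\mu(Se^{kX})=0$ and $E_\mu\{(XS-r)e^{kX}\}=0$ for $k=0,\ldots,m$.
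\item $r_m(B')\to r_m(B)$ as $B'\uparrow B$.
\item $m^{-1}\log r_m(B)\to-c_1(B)$ as $m\to\infty$.
\item If $m=1$, then $q_0=q_1$ and $p_1=-p_0>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (b) we have $r>0$, and the approximant $0$ shows that $r\le B$. By (a), $P(e^\eta)-\eta Q(e^\eta)$ has at least $m+m'+1$ zeroes, so (b) forces $m'=m$. There are thus $2m+2$ alternation points, and $2m+1$ points where $P=Q\log$.

Part (i). We follow the standard orthogonality argument for rational interpolants of Markov functions. For a polynomial $f$ of degree below $m$, take the divided difference of $fQ\log=fP$ at the $2m+1$ interpolation points. It vanishes because $\deg(fP)<2m$. By \eqref{eq:divdiff}, $Q(-x)$ is orthogonal to all polynomials of degree below $m$ under a positive weight on $(0,\infty)$, so it changes sign $m$ times there. Hence $Q$ has $m$ negative roots and positive coefficients.

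These coefficients sum to $1$, so on $[e^{-B},e^B]$ we have
\begin{align}
e^{-mB}\le Q\le e^{mB},\qquad|P|\le2BQ.
\label{eq:PQ}
\end{align}
A polynomial of degree at most $m$ that is bounded by $1$ on a fixed interval has coefficients at most $e^{O(m)}$, as its Chebyshev expansion shows. This bounds the $p_k$.

Part (ii). Let $\lambda_0<\cdots<\lambda_{2m+1}$ be the alternation points, with $\log\lambda_i-P(\lambda_i)/Q(\lambda_i)=rS_i$. Give $(\log\lambda_i,S_i)$ mass proportional to $Q(\lambda_i)/\prod_{l\ne i}|\lambda_i-\lambda_l|$. Since the signs alternate, $E_\mu\{Sf(e^X)\}$ is a fixed multiple of $[\lambda_0,\ldots,\lambda_{2m+1}](Qf)$. It vanishes for $f=\lambda^k$ and for $f=\lambda^kP/Q$, because $Qf$ is then a polynomial of degree at most $2m$. It remains to note that $XS-r=SP(e^X)/Q(e^X)$.

Part (iii). The function $r_m$ is non-decreasing. By \eqref{eq:PQ}, the optimal coefficients for $B'\uparrow B$ are bounded and converge along a subsequence. The limiting denominator has non-negative coefficients summing to $1$, so it is positive on $(0,\infty)$. The limiting ratio has error at most $\lim r_m(B')$ for $|\eta|<B$, and by continuity for $|\eta|\le B$.

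Part (iv). Put $\lambda_*=e^{-B-1}$ and $x=(\lambda+\lambda_*)/(\lambda-\lambda_*)$. This map preserves the type $(m,m)$ and sends $[-\infty,0]$ to $[-1,1]$. It also gives $\log(\lambda/\lambda_*)=\int_{-1}^1(x-u)^{-1}du$. The type $(m,m)$ lies between the types $(m-1,m)$ and $(m,m+1)$, so (c) applies, with the $\rho$ of the domain $\mathbb C\setminus((-\infty,0]\cup[e^{-B},e^B])$.

The map $\tanh(\frac14\log\lambda)$ sends this domain conformally onto the unit disc slit along $[-\tanh(B/4),\tanh(B/4)]$. Squaring covers twice the disc slit along $[0,\tanh^2(B/4)]$. The latter is the Gr\"otzsch ring, whose modulus is $c_1(B)$ \citep[Chapter II]{lehto}. Hence $2\log\rho=c_1(B)$.

Part (v). By uniqueness, $P/Q$ changes sign under $\lambda\mapsto1/\lambda$. Its negative pole is therefore $-1$ and its zero is $1$. The multiple of $(\lambda-1)/(\lambda+1)$ is non-zero because $m'=1$, and a negative multiple has error above $B$.
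\end{proof}

\section{Proof of Theorem \ref{thm:highdim}}\label{sec:proofhighdim}

We first deduce the conclusions from the event
\begin{align}
\|\Pi_\gamma(t-\eta)\|\le h\qquad\text{for all }|\gamma|\le2d,
\label{eq:event}
\end{align}
by an argument valid for any weights and transformation. We then bound the probability of this event.

If $|\gamma'|\le d$, the projection $\Pi_{\gamma^*\cup\gamma'}-\Pi_{\gamma^*}$ annihilates $\eta$. By \eqref{eq:event}, $\gamma^*$ is adequate, and so $\hat\gamma\subseteq\gamma^*$. For any adequate $\gamma$,
\[
\|\eta-\Pi_\gamma\eta\|=\|(\Pi_{\gamma\cup\gamma^*}-\Pi_\gamma)\eta\|\le\|(\Pi_{\gamma\cup\gamma^*}-\Pi_\gamma)t\|+h\le2h,
\]
which gives (i). For (ii), the projection of $t-\eta$ on all columns is $Z(\tbeta-\beta^*)$, and $\|Zv\|\ge|v_j|\hat\sigma_j$.

Let $\xi_i=t(y_i)-P(e^{\eta_i})/Q(e^{\eta_i})$. Since $\|t-\eta-\xi\|\le\varepsilon$, it suffices to bound $\|\Pi_\gamma\xi\|$. Condition on the set $\{i:y_i\le m\}$ and discard the other observations. The remaining responses are independent, and $E(w_i\xi_i)=0$ by \eqref{eq:wt}. Also $|\xi_i|\le T$, because $P/Q$ is a weighted average of $t(0),\ldots,t(m)$. We may assume $T>0$.

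Let $C=8T^2w_{\max}$ and $U=xw_i(\xi_i-Cx/2)$ for real $x$. We claim that $Ee^U\le1$. If $|x|\ge2T/C$, then $U\le0$. Otherwise $|U|\le2T|x|w_i\le1/2$ and
\[
EU^2\le4T^2x^2w_{\max}Ew_i=-EU,
\]
so the claim follows from $e^U\le1+U+U^2$.

We now use the method of mixtures \citep{delapena}. Let the columns of $O$ be a Euclidean orthonormal basis for the span of the columns $\gamma$ of $Z$. Put $f=O^T(w_i\xi_i)_i$ and $D=O^T\operatorname{diag}(w_i)O$. Then $w_{\min}I\preceq D\preceq w_{\max}I$ and $f^TD^{-1}f=\|\Pi_\gamma\xi\|^2\sum_iw_i$. By the claim and independence, $E\exp(v^Tf-Cv^TDv/2)\le1$ for each $v$. Integrating over $v\sim N(0,I/(Cw_{\min}))$ gives
\begin{align*}
1&\ge E\left[\det(I+D/w_{\min})^{-1/2}\exp\left\{\frac{f^T(D+w_{\min}I)^{-1}f}{2C}\right\}\right]\\
&\ge\left(\frac{2w_{\max}}{w_{\min}}\right)^{-d}E\exp\left\{\frac{f^TD^{-1}f}{4C}\right\}.
\end{align*}
Markov's inequality and a union bound over at most $p^{2d}$ models show that \eqref{eq:event} fails with probability at most $\alpha$. \qed

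\section{Auxiliary results for Theorems \ref{thm:binom} and \ref{thm:poisson}}\label{sec:aux}

\subsection{Empirical effect sizes}

Take $d=p$. On the event \eqref{eq:event}, $\tbeta_j$ has the right sign when $|\beta_j^*|\hat\sigma_j>h$, and $j\in\hat\gamma\subseteq\gamma^*$ when $|\beta_j^*|\hat\sigma_j>2h$. The next lemma passes to population effects.

\begin{lemma}\label{lem:gram}
Assume (C1)--(C3). Suppose that $W(\eta)\ge W_1$ and $E\{w(y)^2\mid z\}\le W_2$, where $W_2(\log n)^3/(nW_1^2)\to0$. Uniformly in $F$, the matrix $H$ is invertible with probability tending to $1$, and for $j\ge2$:
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item $|\beta_j^*|\hat\sigma_j\ge(1-o_p(1))\tau_j^0$ if $w$ is constant;
\item $|\beta_j^*|\hat\sigma_j\ge(1-o_p(1))\tau_j$ if $w(k)=0$ whenever $\Pr(y=k)<1/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Sigma=E\{w(y)zz^T\}$. In coordinates where $E(zz^T)=I$, we have $\Sigma\succeq W_1I$, and the expected squared Frobenius norm of $H/n-\Sigma$ is at most $W_2p^2(\log n)^3/n$. Hence $(1-o_p(1))\Sigma\preceq H/n\preceq(1+o_p(1))\Sigma$, a statement that does not depend on the coordinates. Therefore
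\[
\hat\sigma_j^2=\min_{v_j=1}\frac{v^THv}{H_{11}}\ge(1-o_p(1))\min_{v_j=1}\frac{E\{w(y)(v^Tz)^2\}}{Ew(y)}.
\]
This gives (i), and conditioning on $y$ gives (ii).
\end{proof}

\subsection{Least favorable designs}\label{ssec:designs}

Fix $0<B'<B$, $\theta\in(0,1)$ and $r>0$, and put $\delta=\theta r$. Let $\mu$ be a finitely supported law on $[-B',B']\times\{-1,1\}$, and $\pi$ a law with a density on $[-(B-B'),B-B']$. Let $(y,X,S,V)$ have law proportional to
\begin{align}
\nu_y\,e^{y(X+V)}\,\mu(dX,dS)\,\pi(dV),
\label{eq:joint}
\end{align}
and let $G\sim N(0,1)$ be independent. Define
\[
\eta=X+V,\qquad s=\theta S+\sqrt{1-\theta^2}\,G,\qquad u=\eta-\delta s.
\]
Given $(X,S,V,G)$, the response follows the model with linear predictor $\eta\in[-B,B]$. We obtain four distributions satisfying (C1)--(C2):
\[
\begin{array}{lll}
F_\pm: & z=(1,u,\pm s), & \beta^*=(0,1,\pm\delta),\\
F'_+: & z=(1,u+\delta s,s), & \beta^*=(0,1,0),\\
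F'_-: & z=(1,u-\delta s,-s), & \beta^*=(0,1,-2\delta).
\end{array}
\]
Recovering the sign of $\beta_3^*$ distinguishes $F_+$ from $F_-$. Deciding whether to select covariate $3$ distinguishes $F'_+$ from $F'_-$. One invertible linear map of $z$ carries $F_\pm$ to $F'_\pm$, so for either summary the two pairs are at the same total variation distance.

If $p>3$, append independent standard Normal covariates with zero coefficients. By rotational invariance, the conditional law of the enlarged summary given the original data depends only on the original summary. The distances and the effect sizes are thus unchanged.

Given $y=k$, the variables $(X,S)$, $V$ and $G$ are independent, and $(X,S)$ has law proportional to $e^{kX}\mu$. If $\mu$ comes from Lemma~\ref{lem:rational}(ii) for $B'$, and $r=r_m(B')$, then $E(S\mid y=k)=0$ and $E(XS\mid y=k)=r$ for $k\le m$. Consequently
\begin{align}
E(s\mid y=k)=0,\qquad E(s^2\mid y=k)=1,\qquad E(us\mid y=k)=0\qquad(k\le m).
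\label{eq:match}
\end{align}
So $E(zz^T\mid y=k)$ is the same within each pair, for every $k\le m$.

\section{Proof of Theorem \ref{thm:binom}}\label{sec:proofbinom}

\subsection*{Upper bounds}
By Lemma~\ref{lem:rational}(i) we may use the best approximant in \eqref{eq:wt}. Take $d=p$ and $\alpha=1/n$ in Theorem~\ref{thm:highdim}. Since $\sum_iw_i\ge nw_{\min}$, we have $h\to r_m(B)$. The probabilities $\Pr(y=k)$ are bounded below, so Lemma~\ref{lem:gram}(ii) gives the positive statements in (i)--(ii).

In logistic regression, Lemma~\ref{lem:rational}(v) shows that $w$ is constant and that $t(y)$ is a positive multiple of $4y-2$, the working response of the ALA at zero. Lemma~\ref{lem:gram}(i) then gives the positive statements in (iii).

\subsection*{Lower bounds}
Use Section~\ref{ssec:designs} with $\mu$ from Lemma~\ref{lem:rational}(ii), $r=r_m(B')$ and uniform $\pi$. These distributions do not depend on $n$, and satisfy (C3) for large $n$.

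Under $F_\pm$, \eqref{eq:match} gives $\tau_3=\tau_3^0=\theta r$. Under $F'_-$ the residual variances of $z_3$ equal those under $F'_+$. There $z_2=\eta$, and $G$ is independent of $(y,\eta,S)$, so these variances are at least $1-\theta^2$. Both effects under $F'_-$ are thus at least $2\theta\sqrt{1-\theta^2}\,r$, which equals $r$ for $\theta^2=1/2$. By Lemma~\ref{lem:rational}(iii), for either task we can choose $B'$ and $\theta$ so that the effect exceeds any given $\ell<r_m(B)$.

It remains to show that the distance between the laws of $M$ under $F_+$ and $F_-$ has a limit below $1$. We use Prokhorov's theorem: normalized sums of independent, identically distributed vectors with finite non-singular covariance converge to the Normal law in total variation if some finite sum of copies has a density \citep[see][]{bally}.

Given $y=k$, the pair $(u,s)$ has a density, so $\Phi(u,s)=(u,s,u^2,us,s^2)$ has a non-singular covariance. The partial derivatives of $\Phi$, over all points, span $\mathbb R^5$. The polynomial map that sums five values of $\Phi$ therefore has full rank at some point, and hence almost everywhere. So a sum of five copies has a density. The same holds for $\Phi(u,-s)$.

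The counts $N_k=\#\{i:y_i=k\}$ have the same law under $F_\pm$ and tend to infinity. Given the counts, the $M_k$ are independent, and by \eqref{eq:match} they have the same means under $F_\pm$. Center them and divide by $\sqrt{N_k}$. The distance then converges to that between two centered non-singular Normal laws on $\mathbb R^{5(m+1)}$, which is less than $1$. \qed

\section{Proof of Theorem \ref{thm:poisson}}\label{sec:proofpoisson}

The upper bounds use approximants of degree slightly below $L_n$. The lower bounds match moments for all counts up to slightly above $L_n$, and take $\theta$ so small that the fluctuations of the summary are also uninformative. For any $B>0$ and $\rho=\coth(B/2)$ we have $\cosh B-\sinh B\cos\varphi=\cosh^2(B/2)|1-e^{i\varphi}/\rho|^2$, and hence
\begin{align}
\log(\cosh B-\sinh B\cos\varphi)=2\log\cosh\frac B2-2\sum_{k\ge1}\frac{\cos k\varphi}{k\rho^k}.
\label{eq:cheb}
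\end{align}

\subsection{Upper bounds}
Take $m=\lfloor(1-\epsilon)L_n\rfloor$ for a small $\epsilon>0$. Then $m!\le n^{1-\epsilon}$ and $e^{O(m)}=n^{o(1)}$.

\subsubsection*{Part (i)}
Truncating \eqref{eq:cheb} gives a polynomial $P$ of degree $m$ with $\max_{|\eta|\le B}|P(e^\eta)-\eta|\le C\rho^{-m}$, for a constant $C$, and with coefficients at most $e^{O(m)}$. Let $w\equiv1$ and
\[
t(y)=\sum_{k=0}^mp_k\kappa^{-k}(y)_k,\qquad(y)_k=y(y-1)\cdots(y-k+1).
\]
Then $E\{t(y)\mid z\}=P(e^\eta)$. Since
\[
E\{(y)_k^2\mid z\}=\sum_{j=0}^k\binom kj^2j!\,(\kappa e^\eta)^{2k-j}\le k!\,e^{O(k)},
\]
the conditional variance of $t(y)$ is at most $n^{1-\epsilon+o(1)}$. The projection of $t-E(t\mid Z)$ on the columns of $Z$ thus has expected squared norm at most $n^{-\epsilon+o(1)}$. So \eqref{eq:event} holds with $d=p$ and $h=(C+1)\rho^{-m}$, with probability tending to $1$. If $(1-\epsilon)c_0(B)>c$, then $h=o(\ell_n)$, and Lemma~\ref{lem:gram}(i) concludes.

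\subsubsection*{Part (ii)}
Start from the best approximant $P/Q$ and add $r_m(B)e^{-2mB}/\{2B(m+1)\}$ to each of $q_0,\ldots,q_m$. By \eqref{eq:PQ} the new ratio has error $\varepsilon\le2r_m(B)$. By Lemma~\ref{lem:rational}(i) and (iv), the quantities $T$, $1/w_{\min}$, $W$ and $1/W$ are at most $e^{O(m)}$, and $w_{\max}\le m!\,e^{O(m)}\le n^{1-\epsilon+o(1)}$.

Since $E(w^2\mid z)\le w_{\max}W$, Chebyshev's inequality gives $\sum_iw_i\ge n^{1-o(1)}$ with probability tending to $1$, conditional on any $Z$. With $\alpha=1/n$ and $d\log p=n^{o(1)}$, Theorem~\ref{thm:highdim} then has
\[
h\le2r_m(B)+n^{-\epsilon/2+o(1)}.
\]
This is $o(\ell_n)$ if $(1-\epsilon)c_1(B)>c$. For $k\le m$ we have $\Pr(y=k)\ge e^{-O(m)}/m!\ge1/n$ for large $n$, so Lemma~\ref{lem:gram}(ii) concludes.

\subsection{Lower bounds}
Fix $B'<B$ and $\epsilon>0$. In Section~\ref{ssec:designs} take
\[
m=\lceil(1+\epsilon)L_n\rceil,\qquad\theta=(\log n)^{-3},\qquad\omega=(\log n)^{-2/3},
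\]
and let $\pi$ be $N(0,\omega^2)$ truncated to $|V|\le B-B'$. We have $\Pr(y>m)\le(\kappa e^B)^{m+1}/(m+1)!=o(1/n)$.

Define the \emph{idealized law} by restricting \eqref{eq:joint} to $y\le m$ and removing the truncation of $V$. Denote its expectation by $E^\circ$. Under it, $V\mid y=k\sim N(k\omega^2,\omega^2)$. Since $m\omega^2\to0$ and $\omega^2\log n\to0$, the event $|V|>B-B'$ has probability $o(1/n)$. The actual and idealized laws agree conditional on $\{y\le m,\ |V|\le B-B'\}$. Their $n$-fold products are therefore at distance $o(1)$.

\subsubsection*{Step 1. Choice of $\mu$ and $r$}
For Part (ii), take $\mu$ from Lemma~\ref{lem:rational}(ii) and $r=r_m(B')=\exp\{-(c_1(B')+o(1))m\}$. The derivation of \eqref{eq:match} applies also to the idealized law.

For Part (i), take the Chebyshev nodes $\lambda_i=\cosh B'-\sinh B'\cos\{i\pi/(m+1)\}$, $i=0,\ldots,m+1$. Let $\mu$ give $(\log\lambda_i,S_i)$ the mass $\{\Lambda\prod_{l\ne i}|\lambda_i-\lambda_l|\}^{-1}$, where the $S_i$ alternate. Applying the divided difference to the Chebyshev polynomial of degree $m+1$ on $[e^{-B'},e^{B'}]$ shows that the normalizing constant is its leading coefficient, $\Lambda=2^m/(\sinh B')^{m+1}$. Since $E_\mu\{Sf(e^X)\}=\pm\Lambda^{-1}[\lambda_0,\ldots,\lambda_{m+1}]f$, we have $E^\circ(S\mid y)=0$. Put $r=E^\circ(XS)$, choosing the overall sign of $S$ so that $r\ge0$. Then
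\begin{align}
E^\circ(s\mid y)=0,\qquad E^\circ(us)=0.
\label{eq:match0}
\end{align}

To evaluate $r$, let $f(\lambda)=\sum_{k\le m}\nu_ke^{k^2\omega^2/2}\lambda^k$, so that $r=E_\mu\{SXf(e^X)\}/E_\mu f(e^X)$. For large $n$ the coefficients of $f$ are at most $(\kappa e)^k/k!$, and the denominator lies between $1$ and a constant. By \eqref{eq:divdiff} the numerator equals
\[
\frac1{\Lambda\prod_i\lambda_i}\left|\sum_{k\le m}(-1)^k\nu_ke^{k^2\omega^2/2}I_k\right|,\qquad I_k=\int_0^\infty\frac{x^k\,dx}{\prod_i(1+x/\lambda_i)}.
\]
Bounding each $\lambda_i$ by $e^{\pm B}$ gives $I_0\ge e^{-B}/(m+1)$ and $I_k\le e^{B(k+1)}k!(m-k)!/(m+1)!$. As $(m-k)!/m!\le(e/m)^k$, the terms with $k\ge1$ total $O(m^{-2})$. The sum is thus of exact order $1/m$. By Riemann sums and \eqref{eq:cheb}, $(\prod_i\lambda_i)^{1/m}\to\cosh^2(B'/2)$, while $\Lambda^{1/m}\to2/\sinh B'$. Hence $r=\exp\{-(c_0(B')+o(1))m\}$. In both parts $r=o(\omega)$.

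\subsubsection*{Step 2. Condition (C3) and effect sizes}
Under the actual law, $\Var(V\mid y=k)=(1-o(1))\omega^2$ uniformly in $k\le m$. Write a linear form in $z$ as a constant plus a combination, with coefficient vector $v$, of $\eta$, $s$ and the appended covariates. Conditioning on $(y,X,S)$ shows that its variance is at least $\omega^2|v|^2/2$ for large $n$. Its centered fourth moment is $O(|v|^4)$. Hence (C3) holds for large $n$, because $\omega^{-4}=(\log n)^{8/3}$.

Under $F_\pm$ and $F'_-$ we have $z_2=\eta-\delta's$ with $\delta'\in\{\delta,2\delta\}$. The same conditioning bounds the residual variance of $z_3$ below by
\[
\min_x\{(1-\theta^2)(1+x\delta')^2+x^2\omega^2/2\}=1-o(1),
\]
both marginally and given $y=k\le m$. Counts above $m$ have probability below $1/n$. So $\tau_3$ and $\tau_3^0$ are at least $(1-o(1))\theta r$. The functions $c_0$ and $c_1$ are continuous. If $c$ exceeds the relevant threshold, we can therefore fix $B'$ and $\epsilon$ so that these effects exceed $\ell_n$ for large $n$.

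\subsubsection*{Step 3. The summaries cannot be distinguished}
We work under the idealized law. Let $\zeta=V-y\omega^2-\delta\sqrt{1-\theta^2}\,G$. It is a centered Normal variable independent of $(y,X,S)$, and $u=X+y\omega^2-\delta\theta S+\zeta$. Given $(y,X,S,u)$ we have $s\sim N(\psi,\varsigma^2)$, where
\[
\psi=\theta S-\frac{\delta(1-\theta^2)\zeta}{\omega^2+\delta^2(1-\theta^2)},\qquad
\varsigma^2=\frac{(1-\theta^2)\omega^2}{\omega^2+\delta^2(1-\theta^2)}\to1.
\]
Since $\delta/\omega=o(\theta)$, we have $E^\circ(\psi^4\mid y)=O(\theta^4)$. Also $E^\circ(u^4\mid y)=O(1)$. By \eqref{eq:match} and \eqref{eq:match0}, $E^\circ(\psi\mid y)=0$ in both parts, $E^\circ(u\psi)=0$ in Part (i), and $E^\circ(u\psi\mid y)=0$ in Part (ii).

Now regard $u$, $s$ and $\psi$ as vectors in $\mathbb R^n$, and let $e_k$ be the indicator of $\{i:y_i=k\}$. In Part (i) let $\Pi$ be the Euclidean projection on the span of $u$ and all the $e_k$. In Part (ii) use the span of all the $e_k$ and the entrywise products $ue_k$.

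Condition on $(y_i,X_i,S_i,u_i)_{i\le n}$. Under $F_\pm$ the summary is one and the same function of $\pm\Pi s$ and of sums of squares of entries of $(I-\Pi)s$. These sums do not depend on the sign, and they are independent of $\Pi s\sim N(\Pi\psi,\varsigma^2\Pi)$. The conditional total variation distance is thus at most $|\Pi\psi|/\varsigma$. It suffices to show that $|\Pi\psi|\to0$ in probability.

Let $\bar u_k$ be the mean of $u_i$ over $y_i=k$, and set
\[
\Psi_k=\sum_{y_i=k}\psi_i,\qquad C_k=\sum_{y_i=k}u_i\psi_i-\bar u_k\Psi_k,\qquad D_k=\sum_{y_i=k}(u_i-\bar u_k)^2.
\]
Omitting terms with zero denominator,
\[
|\Pi\psi|^2=\sum_k\frac{\Psi_k^2}{N_k}+
\begin{cases}(\sum_kC_k)^2/\sum_kD_k&\text{in Part (i)},\\ \sum_kC_k^2/D_k&\text{in Part (ii)}.\end{cases}
\]
Given the responses, $E^\circ\Psi_k^4=O(N_k^2\theta^4)$ and $E^\circ\bar u_k^4=O(1)$. So $\Psi_k$ and $\bar u_k\Psi_k$ have second moments $O(N_k\theta^2)$, and the first sum is $O_p(m\theta^2)$. In Part (ii), $\sum_{y_i=k}u_i\psi_i$ also has conditional second moment $O(N_k\theta^2)$, whence $\sum_kC_k^2/N_k=O_p(m\theta^2)$. In Part (i), $\sum_iu_i\psi_i$ has second moment $O(n\theta^2)$, whence $(\sum_kC_k)^2=O_p(mn\theta^2)$ by the Cauchy--Schwarz inequality.

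Given $(y_i,X_i,S_i)_{i\le n}$, the $u_i$ are independent Normal variables with a common variance of at least $\omega^2$. Hence $D_k$ is stochastically larger than $\omega^2\chi^2_{N_k-1}$. The Chernoff bound gives $\Pr(\chi^2_{N-1}\le xN)\le\sqrt{2ex}$ for $N\ge2$. Since $m=o(\log n)$, with probability tending to $1$ we have $D_k\ge\omega^2N_k/(\log n)^2$ for all $k$ with $N_k\ge2$. On that event $\sum_kD_k\ge\omega^2(n-m-1)/(\log n)^2$. In both parts, therefore,
\[
|\Pi\psi|^2=O_p\{m\theta^2(\log n)^2/\omega^2\}=O_p\{(\log n)^{-5/3}\},
\]
which completes the proof. \qed

\end{document}
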